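# CERTIFIED SHAPLEY INTERACTIONS AT ANY WIDTH: FIXED-DEPTH NETWORKS IN TIME SUBEXPONENTIAL IN PATH NORM OVER PRECISION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Shapley interactions of neural networks are easy to estimate, but bounds that hold with certainty currently rely on branch and bound, which can take time exponential in the number of features $d$. We prove that a weight norm controls the cost of such bounds. Consider networks of any fixed depth, with 1-Lipschitz activations and path norm at most $L$. Every Shapley or Banzhaf interaction of fixed order can be computed *deterministically* to additive error $\varepsilon$ from $\exp(\tilde O((L/\varepsilon)^{2/3}))\log^2 d$ forward passes. The bound does not depend on the width, and one explicit list of coalitions serves all these networks. We also construct Fourier explanations with $\exp(O(L/\varepsilon))$ terms and guaranteed root-mean-square error $\varepsilon$. This number of terms is optimal for general Lipschitz activations, up to the constant in the exponent. In contrast, decompositions into additive pieces need $2^{\Omega(d)}$ pieces already at constant path norm and constant precision.

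## 1 INTRODUCTION

Shapley values and their interaction indices explain a prediction by averaging the effects of features over exponentially many coalitions (Grabisch & Roubens, 1999; Lundberg & Lee, 2017). For neural networks, computing them exactly is #P-hard (Van den Broeck et al., 2022). Sampling gives intervals that are probably correct. A *certified* explanation asks for intervals that are always correct.

Neural network verification supplies such intervals (Boetius et al., 2026). The VERIDAP algorithm of Anonymous (2027) extends them to interactions and sparse Fourier explanations, by splitting the coalition space into pieces on which the network is almost additive. That work proves hardness for two ReLU neurons, and finds experimentally that robust training makes much larger instances solvable. Its runtime guarantee, however, remains $2^d$ for all networks. This leaves open the question behind those experiments: *which trainable property of a network provably makes its explanations cheap to certify, however many neurons and features it has?*

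**Our contributions.** We show that, at any fixed depth, a small *path norm* is such a property. The path norm $L$ is obtained by one pass through the network with absolute weights. Write $K$ for the ratio of $L$ to the desired precision.

**Certification at any width.** We construct an explicit list of $\exp(O(K^{2/3}\log K))\log^2 d$ coalitions that certifies interactions of fixed order, for all networks of the given depth and path norm with 1-Lipschitz activations (Theorems 3.1 and 3.2). It covers baseline and marginal value functions. The exponent below one matters, because the average Shapley value has magnitude at most $L/d$. An algorithm exponential in $K$ would lose its advantage over enumeration at that precision. Ours runs in time $2^{o(d)}$ down to precision $L/d^{3/2-\gamma}$, for every fixed $\gamma>0$.

**Fourier explanations of optimal size.** For the same networks, we deterministically construct an explanation with at most $e^{2K}$ terms and a guaranteed residual, in time $\exp(\tilde O(K))\operatorname{poly}(d)$ (Theorem 4.2). A single cosine neuron requires $2^{\Omega(K)}$ terms.

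**A separation from branch and bound.** On a ReLU network of path norm 3, every decomposition into additive pieces needs exponential size to reach constant precision (Proposition 5.1). Our method needs $O(\log^2 d)$ forward passes there.

## 2 PRELIMINARIES

**Notation.** We identify $s\in\mathbb B^d:=\{0,1\}^d$ with a subset of $[d]$. The expectation $\mathbb E_p$ draws the bits of $s$ independently with mean $p$. Logarithms are binary. Constants in $O(\cdot)$ and $o(\cdot)$ may depend on the depth $D$ only, and $\tilde O(\cdot)$ hides powers of $\log K$. An evaluation of the value function counts as one operation.

### 2.1 INTERACTION INDICES AND FOURIER EXPLANATIONS

Let $v:\mathbb B^d\to\mathbb R$ be a value function and $\xi$ a probability measure on $[0,1]$. The *interaction index* of a set $S$ of $k$ features is

$$\mathcal I(S):=\sum_{U\subseteq S}(-1)^{|S\setminus U|}\int_0^1\mathbb E_p\,v\big(U\cup(s\setminus S)\big)\,d\xi(p).\tag{1}$$

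These are the cardinal-probabilistic indices (Owen, 1972; Fujimoto et al., 2006). Uniform $\xi$ gives the Shapley interaction index, including the Shapley value $\varphi_i$. The point mass at $1/2$ gives the Banzhaf index. The laws $\mathrm{Beta}(1,k)$ and $\mathrm{Beta}(k,k)$ give the top-order Shapley–Taylor and Faithful Shapley indices.

We write $\chi_S(s):=(-1)^{|S\cap s|}$, $\widehat v(S):=\mathbb E_{1/2}[v\chi_S]$ and $\|v\|_2^2:=\mathbb E_{1/2}v^2$. The *spectral norm* $\|v\|_A:=\sum_S|\widehat v(S)|$ is submultiplicative. A *sparse Fourier explanation* (SFE) is a combination $g$ of few characters with small residual $\|v-g\|_2$ (Kang et al., 2025).

### 2.2 NETWORKS OF BOUNDED PATH NORM

A network of *depth* $D$ has weight matrices $W_1,\dots,W_D$, arbitrary biases and a single output neuron. Each neuron applies its own 1-Lipschitz activation $\mathbb R\to\mathbb R$, which may be the identity. Skip connections can be routed through identity neurons, and other Lipschitz constants can be moved into the weights.

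**Definition 2.1 (Path Norm).** The class $\mathcal N(d,D,L)$ contains the functions on $\mathbb B^d$ computed by networks of depth $D$, of any width, with

$$|W_D|\cdots|W_1|\,\mathbf 1_d\le L,$$

where absolute values are taken entrywise (Neyshabur et al., 2015).

For a network $f$, an input $x$ and a baseline $y$, the baseline value function is $v(s)=f(y+s\odot(x-y))$. In terms of the weights of $f$, its path norm is

$$L=|W_D|\cdots|W_1|\,|x-y|\;\le\;\|x-y\|_2\prod_t\|W_t\|_F.$$

Thus $L$ is the output width that interval propagation would report if no activation ever narrowed an interval. It can be penalised directly during training, and weight decay bounds it. The marginal value function averages over a finite background set. This adds one layer, and the resulting path norm is the average over the baselines. All our results therefore cover both value functions.

## 3 A UNIVERSAL LIST OF COALITIONS

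By Equation (1), it suffices to certify means of networks under $\mathbb E_p$. We do this with a list that is fixed before the network is known.

**Theorem 3.1 (Universal List).** *Fix $D$. Let $d,K\ge2$ be integers, and let $p\in[0,1]$ be a multiple of $2^{-\lceil\log K\rceil}$. A deterministic algorithm, running in time $\exp(K^{2/3+o(1)})\,d\operatorname{polylog}d$, outputs a multiset $\Omega_p\subseteq\mathbb B^d$ of size $\exp(O(K^{2/3}\log K))\log^2d$ such that*

$$\Big|\frac1{|\Omega_p|}\sum_{s\in\Omega_p}v(s)-\mathbb E_p\,v\Big|\le\frac LK\qquad\text{for all }L>0\text{ and all }v\in\mathcal N(d,D,L).$$

Algorithm 1 gives the construction. Appendix A.4 fixes its parameters.

> **Algorithm 1** Constructing $\Omega_p$
>
> 1. Build a table of $\operatorname{poly}(K)$ rows in $\mathbb B^M$, where $M\approx K^6$, that imitates independent bits of mean $p$ for all Boolean circuits of size $K^{2/3+o(1)}$.
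> 2. Enumerate an almost universal family of hashes $\kappa:[d]\to[M]$.
> 3. Enumerate a family of hashes $\eta:[M]\to[m]$ with limited independence, where $m\approx K^{2/3}$.
> 4. For every $\kappa$, $\eta$ and every sequence of rows $r_1,\dots,r_m$, output the coalition with $s_i=(r_{\eta(\kappa(i))})_{\kappa(i)}$.

*Proof Sketch.* The hash $\eta$ splits the inputs into $m$ groups. We replace true randomness by a table row in one group at a time. Once a few influential inputs are set aside, almost every neuron has only about a $1/m$ share of its path norm in a given group.

This shrinkage alone gains nothing, since each of the $m$ replacements must also be $m$ times more accurate. We therefore smooth all activations once, at scale $1/K$, before making any replacement. The restricted smooth network is then an average of circuits of size about $(K/m)^2$, *with negligible bias* (Lemma A.1). A table for these circuits can be found in time roughly $\exp((K/m)^2)$, and there are $K^{O(m)}$ sequences of rows. The two costs balance at $m=K^{2/3}$.

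**Theorem 3.2 (Certified Interactions).** *Fix $D$. Let $v\in\mathcal N(d,D,L)$, $0<\varepsilon\le L$, $|S|=k$ and $K:=\lceil2^{k+1}L/\varepsilon\rceil$. Given $L$ and the $\xi$-masses of dyadic intervals, a deterministic algorithm computes an interval of half-width $\varepsilon$ that contains $\mathcal I(S)$. It uses*

$$\exp\big(O(K^{2/3}\log K)\big)\log^2d$$

*evaluations of $v$ and $\exp(K^{2/3+o(1)})\,d\operatorname{polylog}d$ further operations.*

*Proof Sketch.* Fixing the features in $S$ does not increase the path norm. We round $p$ to a grid and apply Theorem 3.1 to each term of Equation (1).

The algorithm sees the weights only through the number $L$. A model owner can therefore enable certification by releasing a valid bound on the path norm, the depth, and query access.

## 4 CERTIFIED SPARSE FOURIER EXPLANATIONS

An SFE has many coefficients, so separate additive bounds on them do not control its residual. We use a uniform approximation instead. In it, each layer costs only logarithmic factors in the exponent.

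**Theorem 4.1 (Spectral Approximation).** *Fix $D$. For every $v\in\mathcal N(d,D,L)$ and $K\ge2$, there is a function $P$ with*

$$\|v-v(\emptyset)-LP\|_\infty\le L/K,\qquad\|P\|_A\le\exp\big(O(K\log^{2D}K)\big).$$

*Proof Sketch.* We expand each pre-activation into corrections of size $2^{-j}$, whose log spectral norm is about $2^j$. The activation needs degree only about $K2^{-j}$ in the $j$th correction. Every scale then contributes about $K$.

**Theorem 4.2 (Certified SFEs).** *Fix $D$. Let $v\in\mathcal N(d,D,L)$ and let $K\ge2$ be an integer.*

*(i) Given $L$ and the vector $|W_D|\cdots|W_1|$, a deterministic algorithm computes an SFE $g$ with at most $e^{2K}$ terms and $\|v-g\|_2\le L/K$, in time $\exp(O(K\log^{2D}K))\operatorname{poly}(d)$.*

*(ii) Whenever $6$ divides $K$, there is a single neuron with cosine activation for which residual $L/K$ requires more than $2^{K/6-2}$ terms.*

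*Proof Sketch.* Rank the features by their share of the path norm. Almost all Fourier mass lies on sets whose ranks sum to at most $K^2$. By Theorem 4.1, a small-bias sample determines these coefficients jointly. The cosine neuron has an almost flat spectrum.

Part (i) also certifies any other SFE $g'$. The residual $\|v-g'\|_2$ is within $L/K$ of $\|g-g'\|_2$, and the standard deviations of $v$ and $g$ differ by at most $L/K$. Parseval's identity then gives bounds on the faithfulness $R^2$ of $g'$, provided the standard deviation of $g$ exceeds $L/K$.

## 5 COMPLEXITY ANALYSIS

A *decomposition into additive pieces* (DAP) partitions $\mathbb B^d$ into subcubes and encloses $v$ between two affine functions on each (Anonymous, 2027). The intervals that VERIDAP derives from a DAP are valid for every game lying between these bounds. No splitting rule or bound propagation method lets such intervals match Theorem 3.2.

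**Proposition 5.1 (DAPs Need Exponential Size).** *For $d=2n+1$, there is a ReLU network in $\mathcal N(d,2,3)$ with the following property. If a DAP has at most $\frac12(3/2)^{n/2}$ pieces, then any interval containing $\varphi_d$ for all games between its affine bounds has width at least $1/36$.*

*Proof Sketch.* The last feature gates an average of $n$ pairwise interactions. A typical piece leaves half of the pairs free, and their relaxation gaps add up.

There is also a barrier to improving Theorem 3.1 by much.

**Proposition 5.2 (Smaller Exponents Give Formula Lower Bounds).** *Suppose that, for some $D$ and $\alpha>0$, lists $\Omega_{1/2}$ with the accuracy of Theorem 3.1 can be constructed in time $2^{O(K^\alpha)}\operatorname{poly}(d)$. Then some language decidable in time $2^{O(n)}$ requires $\Omega(n^{1/\alpha})$ leaves in depth-$D$ formulas of threshold gates with weights $\pm1$.*

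A single $\alpha<1/2$ for all depths would thus give lower bounds beyond the quadratic range of Nechiporuk's (1966) method. To our knowledge, no such bounds are known for threshold formulas of arbitrary constant depth.

**The choice of parameter.** Two weaker notions of robustness are unsuitable substitutes for the path norm.

First, small per-feature sensitivity does not suffice for a deterministic query algorithm. If $Q$ is the set it queries on the zero function, then the normalised Hamming distance $\operatorname{dist}(s,Q)/d$ also vanishes on $Q$. Its sensitivities sum to at most one, yet its uniform mean is at least $1/8$ whenever $1\le|Q|\le e^{d/8}/2$.

Second, a small interval bound on the output barely restricts a network. An integer threshold gate equals $\mathrm{ReLU}(1-\mathrm{ReLU}(q-w^{\mathsf T}s))$, whose interval bounds lie in $[0,1]$. A guarantee in terms of that width alone would derandomise approximate counting for all constant-depth threshold circuits.

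## 6 RELATED WORK

**Computing Shapley Interactions.** The closest works are Boetius et al. (2026) and Anonymous (2027). Other guarantees assume bounded width and sparsity of a binarised network (Marzouk et al., 2025), an accurate low-rank surrogate (Heidari et al., 2026), or bounded interaction order (Uribarri & Matakos, 2026). The last of these also uses fixed coalition designs. We make none of these assumptions, and obtain additive bounds where they obtain exact values of the restricted model.

**Derandomisation.** Deterministic counting algorithms and generators for functions of halfspaces have costs that grow with the number of halfspaces (Gopalan et al., 2010a;b). Splitting variables into groups and reusing one source against the simplified restrictions is due to Impagliazzo et al. (2019). Hatami et al. (2021) developed this approach for threshold circuits with slightly superlinearly many wires. Algorithm 1 follows their outline. The new step is Lemma A.1, which makes it work for real-valued networks whose size is unbounded and remains so under restriction.

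**Sampling and Approximating Networks.** Path sampling appears in Barron & Klusowski (2018). Lemma A.1 combines it with multilevel Monte Carlo (Giles, 2008; Syed & Wang, 2023) and with series expansion around a pilot estimate, as in Bernoulli factories (Nacu & Peres, 2005). Generalisation bounds imply that short *random* lists work for norm-bounded ReLU networks with high probability (Golowich et al., 2018), but do not certify a particular list. Composing polynomial approximations layer by layer gives a power of $K$ in the exponent that increases with depth (Goel et al., 2017), which Theorem 4.1 avoids. Estimating Fourier coefficients on small-bias sets follows Kushilevitz & Mansour (1993).

## 7 LIMITATIONS AND FUTURE WORK

**Practical Cost.** Our results are asymptotic, and we report no experiments. The constants deteriorate quickly with depth, and ordinary networks can have very large path norms. If a small failure probability is acceptable, $O(K^2)$ random samples suffice.

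**Training.** We prove that a small path norm is sufficient. We do not prove that existing certified-training losses achieve one, or that it is compatible with high accuracy on a given task.

**Scope and Optimality.** The error bound applies to each index separately. Indices outside Equation (1), such as lower-order $k$-Shapley terms, are not covered. We have not closed the gap between the exponent $2/3$ and the barrier at $1/2$. The lower bound in Theorem 4.2(ii) is not claimed for ReLU activations.

## 8 CONCLUSION

At fixed depth, the number of forward passes needed to certify a Shapley interaction is subexponential in the ratio of path norm to precision, polylogarithmic in the number of features, and independent of the width. This gives training a target with a provable benefit. Obtaining that benefit requires going beyond affine enclosures on subcubes.

# Appendix

## A PROOFS

### A.1 NORMAL FORM AND SMOOTHING

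A network is *normal* if its inputs are $h_i=s_i$ and each neuron $u$ computes

$$h_u=\sigma_u(z_u),\qquad z_u=\sum_{u'}w_{uu'}h_{u'},\qquad\sum_{u'}|w_{uu'}|\le1.$$

Here $u'$ ranges over the preceding layer, and $\sigma_u$ is 1-Lipschitz with $\sigma_u(0)=0$. In particular, $|h_u|\le1$.

Every $v\in\mathcal N(d,D,L)$ has the form $v(\emptyset)+Lh$, where $h$ is the output of a normal network of depth $D$. To see this, set $L_i=1$ at the inputs, $L_u=\sum_{u'}|W_{uu'}|L_{u'}$ at hidden neurons, and $L_u=L$ at the output. Neurons with $L_u=0$ are constant and can be absorbed into biases. If $u$ has activation $\sigma$ and pre-activation $c$ at the empty coalition, take

$$w_{uu'}=W_{uu'}L_{u'}/L_u,\qquad\sigma_u(z)=\big(\sigma(c+L_uz)-\sigma(c)\big)/L_u.$$

Define the *influence vectors* by $\pi_i=e_i$ and $\pi_u=\sum_{u'}|w_{uu'}|\pi_{u'}$. Write $\pi_u(G)=\sum_{i\in G}\pi_u(i)\le1$. Define the *downstream weights* by $\mu_{\rm out}=1$ and $\mu_{u'}=\sum_u\mu_u|w_{uu'}|$. These sum to at most one in each layer.

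For $\tau>0$, let $\sigma_u^\tau(z):=\mathbb E\,\sigma_u(z+\tau Z)$ with $Z$ standard Gaussian. Write $z_u^\tau,h_u^\tau$ for the network in which all activations are smoothed in this way. Each $\sigma_u^\tau$ is 1-Lipschitz and within $\tau$ of $\sigma_u$. Induction over the layers gives

$$|h_u^\tau-h_u|\le D\tau,\qquad|h_u^\tau(s)-h_u^\tau(s')|\le\sum_i\pi_u(i)|s_i-s_i'|.\tag{2}$$

The second bound also holds for $z_u^\tau$ and for $h_u$. For $r\ge1$, Gaussian differentiation gives $(\sigma_u^\tau)^{(r)}(z)=\tau^{1-r}\mathbb E[\sigma_u'(z+\tau Z)\mathrm{He}_{r-1}(Z)]$, where the Hermite polynomial satisfies $\mathbb E\,\mathrm{He}_{r-1}(Z)^2=(r-1)!$. Hence

$$\frac{\tau^r}{r!}\big\|(\sigma_u^\tau)^{(r)}\big\|_\infty\le\frac{\tau}{\sqrt{r!}}.\tag{3}$$

### A.2 RESTRICTED NETWORKS ARE AVERAGES OF SMALL CIRCUITS

Circuits are Boolean with fan-in two, and their size counts gates and inputs read. They may output fixed-point numbers. A quantity is *negligible* if it is at most $K^{-\omega(1)}$, uniformly over all networks of depth $D$ and all inputs.

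A *$\tau$-estimator* of a function $F$ is a random circuit $\Psi$, with output always bounded by $O(1)$, such that for each $s$:

- the bias $|\mathbb E\Psi(s)-F(s)|$ is negligible;
- $|\Psi(s)-F(s)|=O(\tau)$, except with negligible probability.

Its size is the largest size in its support. Estimators are used only in the analysis and need not be constructible.

For a set $G$ of inputs, call $u$ *$(\ell,\rho)$-tame* if some $H_u\subseteq G$ satisfies $|H_u|\le\ell$ and $\pi_u(G\setminus H_u)\le\rho$.

**Lemma A.1 (Circuit Representation).** *Let $K^{-2}\le\tau\le\rho\le1$, with $\tau$ and $\rho$ powers of two. Suppose that all inputs and neurons of a normal network of depth $D$ are $(\ell,\rho)$-tame for $G$. Fix the inputs outside $G$ arbitrarily. Then every $h_u^\tau$ has a $\tau$-estimator of size $\tilde O(2^\ell(\rho/\tau)^2)$.*

*Proof.* We use induction over the layers, for all admissible $\tau$ simultaneously. Inputs estimate themselves. Put $\lambda=\lceil\log^2K\rceil$. Numbers are stored with $O(\lambda^2)$ bits, so arithmetic has size $\tilde O(1)$ and rounding errors are negligible. A function of $\ell$ input bits then has a lookup table of size $\tilde O(2^\ell)$.

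*Decomposing the pre-activation.* Let $s^u$ be $s$ with the coordinates in $G\setminus H_u$ set to zero, and let $q_u(s):=h_u^\rho(s^u)$. This function depends only on the bits in $H_u$, and it is within $\rho$ of $h_u^\rho$ by (2).

Put $\tau_j=2^{-j}\rho$, with $\tau_J=\tau$, so that $J=O(\log K)$. Write $h_u^{(-1)}=q_u$ and $h_u^{(j)}=h_u^{\tau_j}$. Then $|h_u^{(j)}-h_u^{(j-1)}|\le3D\tau_j$ for $0\le j\le J$. Telescoping gives

$$z_u^\tau(s)=\sum_{u'}w_{uu'}q_{u'}(s^u)+\sum_{u'}w_{uu'}\big(q_{u'}(s)-q_{u'}(s^u)\big)+\sum_{j=0}^J\sum_{u'}w_{uu'}\big(h_{u'}^{(j)}(s)-h_{u'}^{(j-1)}(s)\big).\tag{4}$$

The first sum depends only on the bits in $H_u$, so it is one lookup table.

For the second sum, put $\beta_{u'}=\pi_{u'}(G\setminus H_u)$. By (2), $|q_{u'}(s)-q_{u'}(s^u)|\le\beta_{u'}$. Tameness of $u$ gives $\sum_{u'}|w_{uu'}|\beta_{u'}\le\rho$. Choose $u'$ with probability $|w_{uu'}|\beta_{u'}/\rho$ and output

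$$\operatorname{sign}(w_{uu'})\,\rho\,\frac{q_{u'}(s)-q_{u'}(s^u)}{\beta_{u'}}.$$

With the remaining probability, output zero. This sample is unbiased, has magnitude at most $\rho$, and is a lookup table on $H_{u'}$.

For level $j$ of the third sum, choose $u'$ with probability $|w_{uu'}|$, again outputting zero otherwise. Output $\operatorname{sign}(w_{uu'})$ times the difference of the inductive estimators of $h_{u'}^{(j)}$ and $h_{u'}^{(j-1)}$, using a lookup table for $h_{u'}^{(-1)}$. This sample has negligible bias and size $\tilde O(2^\ell(\rho/\tau_j)^2)$. Its magnitude is $O(\tau_j)$ except with negligible probability. Clipping it to that range changes its mean negligibly.

Average $\tilde O((\rho/\tau)^2)$ independent samples for the second sum, and $\tilde O((\tau_j/\tau)^2)$ for level $j$. By Hoeffding's inequality, each average is within $\tau/(2J+4)$ of its mean except with probability $e^{-\lambda}$. Each average has size $\tilde O(2^\ell(\rho/\tau)^2)$, because the factors $\tau_j$ cancel.

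Adding the terms of (4) gives a random circuit $Y$ of size $\tilde O(2^\ell(\rho/\tau)^2)$ with output bounded by $\tilde O(1)$. It has negligible bias for $z:=z_u^\tau(s)$, and $|Y-z|\le\tau$ except with negligible probability.

*Applying the activation.* The value $z$ is always within $\rho$ of $z_u^\tau(s^u)$, which takes at most $2^\ell$ values. So the set $\Gamma$ of multiples of $\tau$ within $2\tau$ of a possible value of $z$ has size $O(2^\ell\rho/\tau)$. For each $\zeta\in\Gamma$, store

$$a_r(\zeta):=\tau^r(\sigma_u^\tau)^{(r)}(\zeta)/r!,\qquad0\le r\le\lambda.$$

Take independent copies $Y_0,\dots,Y_\lambda$ of $Y$. Let $\zeta$ be a multiple of $\tau$ nearest to $Y_0$. If $\zeta\notin\Gamma$, output zero. Otherwise, let $X_i$ be $(Y_i-\zeta)/\tau$ clipped to $[-3,3]$, and output

$$\Psi:=\sum_{r=0}^\lambda a_r(\zeta)\prod_{i=1}^rX_i.$$

This circuit has the claimed size. By (3), $|\Psi-a_0(\zeta)|\le\tau\sum_{r\ge1}3^r/\sqrt{r!}=O(\tau)$, so $\Psi$ is always $O(1)$.

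Except with negligible probability, $|\zeta-z|\le2\tau$. Condition on such a $\zeta$. Then $|\Psi-\sigma_u^\tau(z)|=O(\tau)$. The $X_i$ are independent, and clipping occurs with negligible probability, so their means are $(z-\zeta)/\tau$ up to a negligible error. By (3), the conditional mean of $\Psi$ is therefore negligibly far from

$$\sum_{r=0}^\lambda a_r(\zeta)\Big(\frac{z-\zeta}\tau\Big)^r.$$

This is the Taylor polynomial of $\sigma_u^\tau$ at $\zeta$. Its remainder is at most $\tau2^{\lambda+1}/\sqrt{(\lambda+1)!}$, which is negligible.

Each layer multiplies earlier biases and failure probabilities by at most $\operatorname{poly}(K)$. They remain negligible over $D$ layers. □

### A.3 HASHING AND TABLES

**Lemma A.2 (Tameness).** *Let $\ell\ge1$, let $\eta:[M]\to[m]$ be uniform and $\ell$-wise independent, and let $G$ be the preimage of a fixed value. Each neuron is $(\ell,8^\ell/m)$-tame except with probability at most $2\cdot2^{-\ell^2}$.*

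*Proof.* Put $\theta=2^\ell/m$, and call $i$ heavy if $\pi_u(i)>\theta$. There are at most $1/\theta$ heavy inputs. So $G$ contains $\ell$ of them with probability at most $(\theta m)^{-\ell}=2^{-\ell^2}$.

Let $X$ be the total $\pi_u$-weight of the remaining inputs in $G$. Expand $\mathbb EX^\ell$ one index at a time. A new index contributes at most $1/m$, and repeated indices contribute at most $(\ell-1)\theta$. Thus $\mathbb EX^\ell\le(\ell\theta)^\ell$. Markov's inequality gives

$$\Pr[X>4^\ell\theta]\le(\ell/4^\ell)^\ell\le2^{-\ell^2}.$$

Take $H_u$ to be the heavy inputs in $G$. □

The next lemma is a standard use of conditional expectations (Raghavan, 1988).

**Lemma A.3 (Table).** *Let $M$ be a power of two, $p\in[0,1]$ a multiple of $1/M$, $\Lambda\le M$ and $1/M\le\delta\le1$. In time $M^{O(\Lambda)}$, one can construct a table of $O(\Lambda\delta^{-2}\log M)$ rows in $\mathbb B^M$ on which every single-output circuit $C$ of size at most $\Lambda$ has mean within $\delta$ of $\mathbb E_pC$.*

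*Proof.* There are $B=M^{O(\Lambda)}$ such circuits. Evaluate a random polynomial of degree below $\Lambda$ at every point of the field with $M$ elements, and map a fixed set of $pM$ field elements to 1 and the rest to 0. This gives $M^\Lambda$ candidate rows with $\Lambda$-wise independent bits. On them, every $C$ has mean exactly $\mathbb E_pC$.

For a partial table $T$, define

$$\Phi(T):=\sum_C\sum_{\pm}\prod_{r\in T}\Big(1\pm\frac\delta2\big(C(r)-\mathbb E_pC\big)\Big).$$

Appending a random candidate preserves $\Phi$ in expectation. Exhaustive search therefore finds a candidate that does not increase it. After $N$ steps, each product is at most $\Phi(\emptyset)=2B$. Since $\ln(1+x)\ge x-x^2$ for $|x|\le1/2$, each circuit has error at most $\delta/2+2\ln(2B)/(\delta N)$. Take $N=\lceil4\delta^{-2}\ln(2B)\rceil$. □

### A.4 PROOFS OF THEOREMS 3.1 AND 3.2

*Proof of Theorem 3.1.* By increasing $K$, we may assume that it exceeds a constant depending on $D$. It suffices to obtain error $1/K$ for a normal network $h$.

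Let $M$ and $m$ be the smallest powers of two that are at least $K^6$ and $K^{2/3}$, respectively. Let $\tau$ be the largest power of two that is at most $1/(8DK)$. Set

$$\ell=\lceil2\sqrt{\log K}\rceil,\qquad\rho=8^\ell/m,\qquad\Lambda=\lceil2^{8\ell}K^{2/3}\rceil,\qquad\delta=K^{-2}.$$

For large $K$, we have $K^{-2}\le\tau\le\rho\le1$ and $\Lambda\le M$. Algorithm 1 uses the table of Lemma A.3 with these parameters. Replacing $h$ by $h^\tau$ changes the two means in the theorem by at most $2D\tau\le1/(4K)$ in total. We show that the error for $h^\tau$ is $o(1/K)$.

*Step 1: reducing the dimension.* Let $\mathbb F$ be the smallest binary field with at least $K^6\log d$ elements. Let $Q_i$ be the polynomial whose coefficients are the binary digits of $i-1$. For uniform $a,b\in\mathbb F$, let $\kappa(i)$ consist of the first $\log M$ bits of $bQ_i(a)$. Two distinct features collide with probability at most

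$$\frac{\log d}{|\mathbb F|}+\frac1M\le2K^{-6}.$$

Apply Lemma A.1 with $G=[d]$ and tameness parameters $(0,1)$, which always hold. Up to negligible error, $h^\tau$ is an average of bounded circuits that each read $\tilde O(K^2)$ features. The hash is injective on these features except with probability $\tilde O(K^{-2})$.

Hence substituting $s_i=s'_{\kappa(i)}$, where $s'\in\mathbb B^M$ has independent bits of mean $p$, changes the mean by $o(1/K)$ on average over $\kappa$. For each $\kappa$, the substitution produces a smoothed normal network on $M$ inputs. Fix this network for Step 2.

*Step 2: replacing the groups.* Obtain $\eta$ from a random polynomial of degree below $\ell$ over the field with $M$ elements, truncated to $\log m$ bits. Fix $\eta$ and one of its groups $G$. Inputs are always $(\ell,\rho)$-tame, since $\ell\ge1$.

Replace every neuron that is not $(\ell,\rho)$-tame by zero. This amounts to removing its outgoing weights, or to using the zero network if it is the output. Since $|h_u^\tau|\le2$, propagating the changes shows that the smoothed output changes everywhere by at most

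$$e_G:=2\sum_{u\text{ not tame}}\mu_u.$$

By Lemma A.2, $\mathbb E_\eta e_G\le4DK^{-4}$. Removing weights only decreases influence vectors, so all remaining neurons are tame.

For every assignment outside $G$, Lemma A.1 represents the pruned smoothed network, up to negligible error, as an average of bounded circuits of size

$$\tilde O\big(2^\ell(\rho/\tau)^2\big)=\tilde O\big(2^{7\ell}K^{2/3}\big)\le\Lambda.$$

A bounded fixed-point number is a linear combination of its bits with total absolute weight $O(1)$. So replacing the independent bits in $G$ by the corresponding bits of a uniform table row changes the mean of the unpruned network by at most $2e_G+O(\delta)$.

This holds for every assignment outside $G$. We can therefore replace the $m$ groups one after another, using independent rows. Averaged over $\eta$, the total change is

$$O(mK^{-4}+m\delta)=o(1/K).$$

The final distribution is the uniform distribution on the output of Algorithm 1.

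*Cost.* There are $\operatorname{poly}(K)\log^2d$ choices of $\kappa$, $M^\ell$ choices of $\eta$, and $\operatorname{poly}(K)^m$ sequences of rows. Their product is $\exp(O(K^{2/3}\log K))\log^2d$. The table takes time $M^{O(\Lambda)}=\exp(K^{2/3+o(1)})$. Each coalition takes time $\operatorname{poly}(K)\,d\operatorname{polylog}d$ to write down. □

*Proof of Theorem 3.2.* For each $U\subseteq S$, the function $v_U(s):=v(U\cup(s\setminus S))$ belongs to $\mathcal N(d,D,L)$. Coupling the bits monotonically and using (2) gives $|\mathbb E_pv_U-\mathbb E_{p'}v_U|\le L|p-p'|$.

Round $p$ down to a multiple of $2^{-\lceil\log K\rceil}$. Replace each expectation in (1) by the average over the corresponding list, weighted by the $\xi$-mass of its grid cell. Each of the $2^k$ terms changes by at most $2L/K$, so the total error is at most $\varepsilon$. There are $O(K)$ lists and $2^k\le K$ terms, which the stated costs absorb. □

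### A.5 SPARSE FOURIER EXPLANATIONS

We use Jackson's theorem in the following form (DeVore & Lorentz, 1993, Chapter 7). There is a constant $c$ such that, for each $r\ge1$, some positive linear operator on $C[-1,1]$ preserves constants, outputs polynomials of degree at most $r$, and approximates every $a$-Lipschitz function within $ca/r$.

*Proof of Theorem 4.1.* We prove the following by induction on $t$. For every integer $J\ge1$, each neuron in layer $t$ of a normal network is uniformly within $2^{-J}$ of a function with spectral norm $\exp(O(2^JJ^{2t}))$. Inputs have spectral norm one, which settles $t=0$.

Consider a neuron $\sigma(z)$ in layer $t$. Its absolute weights sum to at most one. So for each $j\ge1$, there is $z_j$ with

$$\|z-z_j\|_\infty\le2^{-j},\qquad\|z_j\|_A\le\exp(O(2^jj^{2t-2})).$$

Put $z_0=0$ and $y_j=2^j(z_j-z_{j-1})/3$. Then $|y_j|\le1$, and $B_j:=\max(1,\|y_j\|_A)$ satisfies $\ln B_j=O(2^jj^{2t-2})$.

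Let $n=J+1$, and define on $[-1,1]^n$

$$F(x_1,\dots,x_n):=\sigma\Big(3\sum_{j=1}^n2^{-j}x_j\Big).$$

Then $F(y_1,\dots,y_n)=\sigma(z_n)$ is within $2^{-J-1}$ of the neuron. The function $F$ is bounded by 3 and is $3\cdot2^{-j}$-Lipschitz in $x_j$.

Apply Jackson's operator in each variable $x_j$, with degree $r_j=\lceil6cn2^{J-j}\rceil=O(n2^{J-j})$. The operators are contractions in the uniform norm, so their errors add. We obtain a polynomial $Q$ that is bounded by 3 and within $2^{-J-1}$ of $F$.

The coefficients of $Q$ in the product Chebyshev basis have magnitude at most $3\cdot2^n$. The Chebyshev recurrence gives $\|T_r(y_j)\|_A\le(3B_j)^r$. Therefore

$$\|Q(y_1,\dots,y_n)\|_A\le3\cdot2^n\prod_{j=1}^n(r_j+1)(3B_j)^{r_j}\le\exp\Big(O\Big(\sum_{j=1}^nn2^{J-j}\,2^jj^{2t-2}\Big)\Big).$$

The right-hand side is $\exp(O(2^JJ^{2t}))$. Taking $t=D$ and $J=\lceil\log K\rceil$ proves the theorem. □

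*Proof of Theorem 4.2.* (i) Work with the normal output $h$, whose influence vector is $\pi=|W_D|\cdots|W_1|/L$. Number the features in decreasing order of $\pi$, so that $i\pi(i)\le1$. Let

$$\mathcal S:=\Big\{S\subseteq[d]:\sum_{i\in S}i\le K^2\Big\}.$$

Then $|\mathcal S|\le e^K\prod_{i\ge1}(1+e^{-i/K})\le e^{2K}$. Parseval's identity and (2) give $\sum_{S\ni i}\widehat h(S)^2\le\pi(i)^2/4$. Hence

$$\sum_{S\notin\mathcal S}\widehat h(S)^2\le\frac1{K^2}\sum_ii\sum_{S\ni i}\widehat h(S)^2\le\frac1{4K^2}.\tag{5}$$

Put $\delta=1/(8K)$. By Theorem 4.1, $h=P+e$ with $\|e\|_\infty\le\delta$ and $\|P\|_A\le B$, for a known bound $1\le B=\exp(O(K\log^{2D}K))$. Let $\beta=\delta/(B|\mathcal S|)$. Alon et al. (1992) construct, in time $\operatorname{poly}(d/\beta)$, a multiset $\Omega$ with $|\mathbb E_\Omega\chi_S|\le\beta$ for all $S\ne\emptyset$. The algorithm computes $c_S:=\mathbb E_\Omega[h\chi_S]$ for $S\in\mathcal S$.

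We bound the Euclidean norm of $(c_S-\widehat h(S))_{S\in\mathcal S}$. The contribution of $P$ is at most $\beta B\sqrt{|\mathcal S|}\le\delta$. The Gram matrix of these characters on $\Omega$ has operator norm at most $1+\beta|\mathcal S|\le4$. Thus $(\mathbb E_\Omega[e\chi_S])_S$ has norm at most $2\delta$, while $(\widehat e(S))_S$ has norm at most $\delta$. The total is at most $4\delta=1/(2K)$.

Together with (5), this shows that $g:=v(\emptyset)+L\sum_{S\in\mathcal S}c_S\chi_S$ has residual at most $L/K$.

(ii) Let $n=K/6$ and $v(s)=\sqrt2\cos(\pi|s|/2+\pi/4)$ on $\mathbb B^n$, where $\pi$ now denotes the circle constant. This is one neuron with the 1-Lipschitz activation $z\mapsto\sqrt2\cos(z/\sqrt2+\pi/4)$ and path norm $\pi n/\sqrt2\le3n=:L$. It takes values $\pm1$, so $\|v\|_2=1$.

All Fourier coefficients of $\mathrm i^{|s|}$ have modulus $2^{-n/2}$, so $\widehat v(S)^2\le2^{1-n}$. An SFE with at most $2^{n-2}$ terms therefore has squared residual at least $1/2$, whereas $(L/K)^2=1/4$. □

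### A.6 LOWER BOUNDS

*Proof of Proposition 5.1.* Take

$$v(s):=\mathrm{ReLU}\Big(\mathrm{ReLU}(s_d)-1+\frac1n\sum_{i=1}^n\mathrm{ReLU}(s_{2i-1}+s_{2i}-1)\Big)=\frac{s_d}n\sum_{i=1}^ns_{2i-1}s_{2i}.$$

Let $\omega\ge0$ be the difference between the upper and lower bounds of the DAP on the face $s_d=1$. Consider the two games that equal these bounds on this face and equal $v$ elsewhere. By (1), their values of $\varphi_d$ differ by $\int_0^1\mathbb E_p\omega\,dp$.

Fix $p\in[1/3,2/3]$. The pieces partition the face into subcubes. A subcube that fixes more than $n/2$ of the first $2n$ features has probability at most $(2/3)^{n/2}$. So with probability at least $1/2$, a random coalition lies in a subcube with at least $n/2$ completely free pairs.

On such a subcube, the mean of an affine function depends only on the means of the bits. Keeping the free means equal to $p$, we can couple each free pair so that its product has mean $p$, or so that it has mean $\max(0,2p-1)$. Compare the upper bound with $v$ under the first coupling, and the lower bound with $v$ under the second. This shows that the conditional mean of $\omega$ is at least $\frac12\min(p,1-p)\ge1/6$.

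The integral is therefore at least $\frac13\cdot\frac12\cdot\frac16=\frac1{36}$. □

*Proof of Proposition 5.2.* Set $d=n$ and $K=\lfloor(cn)^{1/\alpha}\rfloor$. For a small constant $c>0$ and large $n$, the list $\Omega_{1/2}$ is constructed in time at most $2^{n-2}$. Membership in it is decidable in time $2^{O(n)}$. Its indicator has mean one on the list and uniform mean at most $1/4$.

On integer inputs, a threshold gate is a neuron with the 1-Lipschitz activation $z\mapsto\min(1,\max(0,z))$. A depth-$D$ formula with $N$ leaves and weights $\pm1$ thus lies in $\mathcal N(n,D,N)$. If it computes the indicator, the accuracy of the list forces $N/K\ge3/4$. □
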